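\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\AltReg}{\operatorname{Reg}_{\mathrm{Alt}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Alternating Regret for Experts and\\ Constant Alternating Regret over Every Compact Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

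\begin{document}
\maketitle

\begin{abstract}
We determine the minimax alternating regret of the $d$-expert problem up to an additive constant, and we show that online linear optimization (OLO) has horizon-independent alternating regret over every compact convex set.

For the simplex $\Delta_d$, our algorithm has alternating regret at most $4\log d$ at every horizon $T$, and an oblivious adversary forces $4\log d-9$ once $T\ge1000d^4$. The best previous bounds were $8\log d$ and $2\log d-O(1)$ [Tao, Zheng, 2026].

For OLO over an arbitrary compact convex subset of $\R^d$, we obtain alternating regret at most $3d+1/2$. The linear dependence on $d$ is necessary. Earlier horizon-independent bounds required a polytope, and the best general bound was $O(d\log(1+T/d))$ [Tao, Zheng, 2026; Zhang, 2026]. Over the Euclidean unit ball we obtain alternating regret at most $8$ in every dimension, improving on $O(\log T)$ [Cevher, Cutkosky, Kavis, Piliouras, Skoulakis, Viano, NeurIPS 2023].
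\end{abstract}

\tableofcontents

\section{Introduction}
We study online linear optimization (OLO) over a nonempty compact convex set $\X\subseteq\R^d$. In round $t\in[T]$, the learner picks $x_t\in\X$. The adversary, who may look at $x_t$, then reveals a loss vector $c_t$ with $|\ip{c_t}{x}|\le1$ for all $x\in\X$. When $\X$ is the probability simplex $\Delta_d$, the condition reads $c_t\in[-1,1]^d$, and we get the $d$-expert problem. Allowing all continuous convex losses $f_t:\X\to[-1,1]$ gives online convex optimization (OCO). Logarithms are natural unless a base is shown.

\paragraph{Alternating regret and learning in games.}
If two players update in turns, each strategy is used against two consecutive strategies of the opponent. The corresponding performance measure \citep{wibisono,cevher} is
\[
\AltReg^T:=\max_{u\in\X}\sum_{t=1}^T\ip{g_t}{x_t-u},\qquad g_t:=c_{t-1}+c_t,\quad c_0:=0.
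\tag{alternating regret}
\]
We call $g_t$ the \emph{effective loss} and write $L_t:=\sum_{s\le t}g_s$. For OCO, one takes $g_t=f_{t-1}+f_t$ and sums $g_t(x_t)-g_t(u)$. Half of the effective loss is known in advance, and this makes the usual $\sqrt T$ barrier disappear. \citet{cevher} obtained $\widetilde O(T^{1/3})$ for experts and $O(\log T)$ for OLO over the Euclidean ball. \citet{hait} extended the $\widetilde O(T^{1/3})$ rate to OCO in fixed dimension.

\paragraph{Constant alternating regret.}
\citet{tao} proved that the minimax alternating regret for $d$ experts is at most $8\log d$, and at least $2\log d-O(1)$ when $T\ge d-1$. Independently, \citet{zhang} proved the bounds $10\log d$ and, for $T\ge\log_2d$, $\lfloor\log_2d\rfloor$. Both papers show that the worst-case rate for OCO is $\Theta(d\log(1+T/d))$, with $\Omega(\log T)$ already on the unit disk.

For linear losses, two gaps remain. On the simplex, the best bounds differ by a factor of four. Beyond the simplex, \citet{tao} obtain $8\log N$ for a polytope with $N$ vertices, but the bounds for curved sets all grow with $T$. The lower bounds on the disk use nonlinear losses, so they do not explain this growth. We therefore ask:
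\begin{center}
\emph{what is the optimal constant for experts,\\ and which action sets admit constant alternating regret for OLO?}
\end{center}

\subsection{Our results}
The optimal constant is $4$, and every compact convex set admits constant alternating regret. Our algorithms are deterministic and do not use $T$.

\subsubsection{Sharp and horizon-independent alternating regret}
\paragraph{OLO over the simplex.}
The first two theorems match up to an additive $9$.

\begin{theorem}[Upper bound for experts]\label{thm:main}
For all $T\ge1$ and all $c_1,\dots,c_T\in[-1,1]^d$, \Cref{alg:hedge} satisfies $\AltReg^T\le4\log d$.
\end{theorem}

\begin{theorem}[The constant $4$ is optimal]\label{thm:lower}
Let $d\ge2$ and $T\ge1000d^4$. For every possibly randomized algorithm over $\Delta_d$, some fixed sequence $c_1,\dots,c_T\in[-1,1]^d$ gives $\E[\AltReg^T]\ge4\log d-9$.
\end{theorem}

\Cref{alg:hedge} keeps the centering step of the alternation-aware Hedge algorithm of \citet{tao}. It replaces their Gaussian factor by a weight function for which the one-step inequality is tight. The lower bound uses a different mechanism from the earlier ones, which eliminate experts permanently. Our adversary penalizes an expert and then lets it rejoin the others at a random time.

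\Cref{thm:main} and its proof also halve the leading constants in the other upper bounds of \citet{tao}. The following corollary is proved in \Cref{app:oco}.

\begin{corollary}\label{cor:oco}
OLO over a polytope with $N$ vertices admits alternating regret at most $4\log N$. OCO over a compact convex $\X\subseteq\R^d$ admits alternating regret at most $4d\,(1+\max\{0,\log(T/d)\})+1/5$.
\end{corollary}

\paragraph{OLO over general convex sets.}
Our second algorithm needs no polyhedral structure.

\begin{theorem}[Constant alternating regret for all of OLO]\label{thm:general}
For OLO over any compact convex $\X\subseteq\R^d$, an instance of \Cref{alg:leader} satisfies $\AltReg^T\le3d+1/2$ for all $T\ge1$ and all loss sequences. If $\X$ is the Euclidean unit ball, another instance satisfies $\AltReg^T\le8$, for every $d$.
\end{theorem}

A simple lower bound on the cube shows that the worst-case minimax rate for OLO is $\Theta(\min\{d,T\})$ (\Cref{cor:tight}). Thus linear and convex losses have different minimax rates under alternation. On the disk, the regret is bounded for linear losses and is $\Theta(\log T)$ for convex ones.

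\subsubsection{Alternating learning dynamics in games}
Consider a two-player game in which each player's loss lies in $[-1,1]$ and is linear in that player's own action. In the alternating dynamics, the players choose $x_1,y_1,x_2,y_2,\dots$ in this order, and each observes the loss functions induced by the opponent's earlier moves. Suppose both use algorithms with alternating regret at most $V\ge1$. By \citet[Theorems 1 and 2]{hait}, the uniform distribution on $\{(x_t,y_t),(x_{t+1},y_t)\}_{t\in[T]}$ is an $O(V/T)$-approximate coarse correlated equilibrium (CCE). If the game is zero-sum, the average strategies form an $O(V/T)$-approximate Nash equilibrium (NE). \Cref{thm:general} therefore gives the following.

\begin{corollary}[Convergence over arbitrary convex strategy sets]
If both strategy sets are compact convex subsets of $\R^d$, there are alternating dynamics that converge at rate $O(d/T)$ to CCE, and to NE in the zero-sum case. If both are Euclidean unit balls, the rate is $O(1/T)$ uniformly in $d$.
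\end{corollary}

\subsection{Further related works}
\paragraph{Self-play.}
Recent work analyzes alternating mirror descent \citep{nan} and alternating regret matching \citep{nguyen} in zero-sum games. Simultaneous dynamics with constant regret are now known for finite multiplayer games \citep{liu,abbadi}. These fast rates assume that the opponents follow prescribed algorithms. Our regret bounds hold for all loss sequences.

\paragraph{Origins of the techniques.}
Maximizing the potential over a scalar center is due to \citet{tao}. In \Cref{sec:general} we use the scheme of \citet{zhang}: interpolate from $c_{t-1}$ to $-c_t$, show that a corrected potential is concave along this path, and read the action off its derivative. Our potential and feasibility argument differ from Zhang's.

Potentials that are concave along such diagonal paths are the basis of Burkholder's method \citep{burkholder84}, which \citet{foster} applied to online learning. Functions of the form $e^{y+|x|}(1-|x|)$, like the one in \Cref{sec:simplex}, occur in sharp tail bounds for transforms of bounded martingales and submartingales \citep{burkholder91,hammack}.

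\Cref{sec:instances} uses follow-the-perturbed-leader \citep{kalai}, viewed as smoothing \citep{abernethy14}, with the $K$-norm noise of \citet{hardt}. See \citet{abernethy19} for such privacy-type stability in online learning, and \citet{karimireddy} for Hessian stability in optimization. The proofs of our regret bounds do not rely on any result from these papers.

\section{Sharp alternating regret for OLO over the simplex}\label{sec:simplex}
Throughout this section $\X=\Delta_d$. Let $R_{t,i}:=\sum_{s\le t}\ip{g_s}{x_s}-L_{t,i}$ be the alternating regret against expert $i$, so that $\AltReg^T=\max_iR_{T,i}$.

\subsection{The Burkholder Hedge algorithm}
For $z\in\R$, write $z_+:=\max\{z,0\}$ and define
\[
w(z):=e^{|z|/4}\Bigl(1-\frac{|z|}4\Bigr),\qquad
\varphi(z):=e^{|z|/4}\Bigl(1-\frac{z_+}2\Bigr).
\]
The function $w$ is even and continuously differentiable, with
\begin{equation}\label{eq:w}
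w'(z)=-\frac z{16}e^{|z|/4},\qquad \varphi=w+4w'.
\end{equation}
In particular, $w$ is strictly concave. On $[-2,2]$ we have $w>0$ and $\varphi\ge0$.

\begin{algorithm}[H]
\caption{Burkholder Hedge}\label{alg:hedge}
\begin{algorithmic}[1]
\State Set $c_0=L_0=0$.
\For{$t=1,2,\dots$}
\State Let $F_t(\theta)=\sum_{i=1}^de^{-L_{t-1,i}/4}\,w(c_{t-1,i}-\theta)$ and $\theta_t=\argmax_{\theta\in\R}F_t(\theta)$.
\State Play $x_{t,i}=e^{-L_{t-1,i}/4}\,\varphi(c_{t-1,i}-\theta_t)/F_t(\theta_t)$ for $i\in[d]$.
\State Receive $c_t$ and set $L_t=L_{t-1}+c_{t-1}+c_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
The maximizer $\theta_t$ exists, is unique, and lies in $[-1,1]$. Also $F_t(\theta_t)>0$ and $x_t\in\Delta_d$.
\end{lemma}
\begin{proof}
The function $F_t$ is strictly concave, and \eqref{eq:w} gives $F_t'(-1)\ge0\ge F_t'(1)$. Hence it has a unique maximizer $\theta_t\in[-1,1]$, and $F_t'(\theta_t)=0$. Every $c_{t-1,i}-\theta_t$ lies in $[-2,2]$, so $F_t(\theta_t)>0$ and $x_{t,i}\ge0$. Since $\varphi=w+4w'$, we have $\sum_ix_{t,i}=(F_t(\theta_t)-4F_t'(\theta_t))/F_t(\theta_t)=1$.
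\end{proof}

\subsection{A potential proof of the \texorpdfstring{$4\log d$}{4 log d} bound}
\paragraph{Potential function.}
Define
\begin{equation}\label{eq:potential}
\Phi_t:=\max_{\theta\in\R}\sum_{i=1}^de^{R_{t-1,i}/4}\,w(c_{t-1,i}-\theta).
\end{equation}
Then $\Phi_1=d$. The sum in \eqref{eq:potential} is a positive multiple of $F_t(\theta)$. So the maximum is attained at $\theta_t$, and
\begin{equation}\label{eq:play}
\Phi_t\,x_{t,i}=e^{R_{t-1,i}/4}\,\varphi(c_{t-1,i}-\theta_t).
\end{equation}
The analysis reduces to a scalar inequality.

\begin{lemma}[One-step inequality]\label{lem:step}
For all $a,b\in\R$,
\[
e^{-(a+b)/4}\,w(b)\le w(a)-\frac{a+b}4\,\varphi(a).
\]
\end{lemma}
\begin{proof}
Let $G(z):=e^{-z/4}w(z)$. Since $w$ is even, \eqref{eq:w} gives $G'(z)=-\frac14e^{-z/4}\varphi(-z)$, which is continuous. For $z\ge0$ it equals $-\frac14$. For $z<0$ it equals $-\frac14e^{-z/2}(1+z/2)$, whose derivative is $\frac z{16}e^{-z/2}<0$. Thus $G$ is concave, and its tangent at $-a$ gives
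\[
e^{-b/4}w(b)\le G(-a)+(a+b)G'(-a)=e^{a/4}\Bigl(w(a)-\frac{a+b}4\varphi(a)\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}[The potential never increases]\label{thm:potential}
For every $t\ge1$, we have $\Phi_{t+1}\le\Phi_t$.
\end{theorem}
\begin{proof}
Put $a_i:=c_{t-1,i}-\theta_t$, $b_i:=c_{t,i}-\theta_{t+1}$ and $v:=\sum_ix_{t,i}(a_i+b_i)$. Because $\sum_ix_{t,i}=1$, we have $R_{t,i}=R_{t-1,i}+v-a_i-b_i$. By \Cref{lem:step} and \eqref{eq:play},
\begin{align*}
\Phi_{t+1}
&=e^{v/4}\sum_ie^{R_{t-1,i}/4}\,e^{-(a_i+b_i)/4}\,w(b_i)\\
&\le e^{v/4}\sum_ie^{R_{t-1,i}/4}\Bigl(w(a_i)-\frac{a_i+b_i}4\varphi(a_i)\Bigr)
=e^{v/4}\Bigl(1-\frac v4\Bigr)\Phi_t\le\Phi_t.
\end{align*}
The last step uses $1-y\le e^{-y}$ and $\Phi_t>0$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Fix $i$, and evaluate the sum defining $\Phi_{T+1}$ at $\theta=c_{T,i}$. All terms are positive and $w(0)=1$. Hence $e^{R_{T,i}/4}\le\Phi_{T+1}\le\Phi_1=d$.
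\end{proof}

\subsection{A \texorpdfstring{$4\log d-9$}{4 log d - 9} lower bound}
We now prove \Cref{thm:lower}. For $d\le9$ the bound is negative, and zero losses suffice. So assume $d\ge10$, and set $q:=1/(10d)\le1/100$.

\paragraph{Proof overview.}
The losses come in blocks. Each block costs the learner at least $2/d$ in expectation. It costs one uniformly random expert $4E$, where $E$ is close to a standard exponential variable, and it costs the other experts nothing. Since $\E[e^{-E}]\approx1/2$, a block lowers $4\log\sum_ie^{-L_i/4}$ by about $2/d$ on average. This is exactly what the learner pays, so the soft maximum $4\log\sum_ie^{R_i/4}$ does not fall much below its initial value $4\log d$. We stop when one expert holds a constant share of the weight. At that point the soft maximum is within a constant of the regret.

\paragraph{Block construction.}
Draw independent variables $J_1,K_1,J_2,K_2,\dots$, where $J_n$ is uniform on $[d]$ and $\Pr(K_n=k)=q(1-q)^{k-1}$ for $k\ge1$. Let $\F_n$ be generated by the first $n$ pairs. Block $n$ has $2+2K_n$ rounds: one of type A, one of type B, and then $K_n$ repetitions of the pair C, D. With $J=J_n$, and with $e_J$ the $J$-th basis vector, the losses are as follows.
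\[
\begin{array}{l|c|c}
\text{type of round}&c_t&g_t=c_{t-1}+c_t\\\hline
\text{A}&\one&0\\
\text{B}&-\one+2e_J&2e_J\\
\text{C}&\one-2(1-q)e_J&2q\,e_J\\
\text{D, not last in the block}&-\one+2e_J&2q\,e_J\\
\text{D, last in the block}&-\one&-2(1-q)\,e_J
\end{array}
\]
Every $c_t$ lies in $[-1,1]^d$. The only exception to the last column is $g_1=\one$. It charges all actions equally, so in this subsection we replace it by $0$ without changing the regret. The effective losses of block $n$ sum to $4qK_ne_{J_n}$. For $n\ge0$, define
\[
X_n:=q\sum_{k=1}^nK_ke_{J_k},\qquad Z_n:=\sum_{i=1}^de^{-X_{n,i}},\qquad p_{n,i}:=\frac{e^{-X_{n,i}}}{Z_n},\qquad S_n:=\sum_{i=1}^dp_{n,i}^2.
\]
Let $\sigma:=\min\{n\ge0:\max_ip_{n,i}\ge1/5\}$, and let $\tau$ be the total length of the first $\sigma$ blocks. The adversary plays these blocks, and then sets $c_t=-c_{t-1}$, so that $g_t=0$ for $t>\tau$. Thus $L_\tau=4X_\sigma$. The sequence does not depend on the learner's actions.

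\begin{lemma}[Cost of the learner]\label{lem:learner}
Let $\sigma_T$ be the number of rounds of type B among the first $T$ rounds. Every algorithm satisfies $\E\sum_{t\le T}\ip{g_t}{x_t}\ge\frac2d\,\E[\sigma_T]$.
\end{lemma}
\begin{proof}
Condition on $c_1,\dots,c_{t-1}$ and on the learner's randomness. This determines $x_t$ and whether round $t$ has type A, B, C or D, or comes after $\tau$. In a round of type B, the index $J$ is still uniform, so the expected loss is $2/d$. A round of type D ends its block with conditional probability $q$. There $g_t$ has conditional mean $\bigl((1-q)2q-2q(1-q)\bigr)e_J=0$. In all other rounds, $g_t$ is coordinatewise nonnegative.
\end{proof}

We next record some moments. Let $V:=e^{-qK_1}$ and $U:=1-V$. Summing a geometric series gives $\E[V^k]=q/(e^{kq}-1+q)$. Since $y\le e^y-1\le y+y^2$ on $[0,1]$, we get $\frac1{2+q}\le\E[V]\le\frac12$ and $\frac1{3+4q}\le\E[V^2]\le\frac13$. With $q\le1/100$ and $U^2=2U-1+V^2$, this yields
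\begin{equation}\label{eq:moments}
\frac12\le\E[U]\le\frac12+\frac q4,\qquad\E[V^2]\ge\frac{13}{40},\qquad\E[U^2]\le\frac25.
\end{equation}
The sequence $(p_n)$ is a Markov chain. One step multiplies a uniformly random coordinate by an independent copy of $V$ and renormalizes.

\begin{lemma}[The weights concentrate]\label{lem:stop}
From any initial state $p_0\in\Delta_d$, this chain satisfies $\E\sum_{n<\sigma}S_n\le2d$ and $\E[\sigma]\le2d^2$.
\end{lemma}
\begin{proof}
We may assume $\max_ip_{0,i}<1/5$, since otherwise $\sigma=0$. Condition on $\F_n$, on the event $n<\sigma$. Write $p=p_n$ and $S=S_n$, and let $J,V,U$ refer to step $n+1$. Using $(1-y)^{-2}\ge1+2y$ for $y\in[0,1)$,
\[
S_{n+1}=\frac{S-p_J^2(1-V^2)}{(1-p_JU)^2}\ge S+2Sp_JU-p_J^2(1-V^2)-2p_J^3U.
\]
The index $J$ is independent of $V$, with $\E[p_J]=1/d$, $\E[p_J^2]=S/d$ and $\E[p_J^3]\le S/(5d)$. By \eqref{eq:moments},
\[
\E[S_{n+1}\mid\F_n]-S\ge\frac Sd\Bigl(\frac85\,\E[U]-1+\E[V^2]\Bigr)\ge\frac S{8d}.
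\]
Also $\max_ip_{n+1,i}\le\frac{1/5}{1-1/5}=\frac14$. Hence $S_{\min\{m,\sigma\}}\le1/4$ for every $m$, and summing the drift gives $\E\sum_{n<\min\{m,\sigma\}}S_n\le2d$. Letting $m\to\infty$ proves the first claim. The second follows because $S_n\ge1/d$.
\end{proof}

\begin{lemma}[Cost of the best expert]\label{lem:best}
We have $\E[\min_iL_{\tau,i}]\le\frac2d\,\E[\sigma]-4\log d+8.7$.
\end{lemma}
\begin{proof}
In the notation of the previous proof, $Z_{n+1}=Z_n(1-p_JU)$. For $y\in[0,1/5]$ we have $\log(1-y)\ge-y-\frac{y^2}{2(1-y)}\ge-y-\frac58y^2$. So on the event $n<\sigma$, \eqref{eq:moments} gives
\[
\E[\log Z_{n+1}-\log Z_n\mid\F_n]\ge-\frac1d\Bigl(\frac12+\frac q4+\frac{S_n}4\Bigr).
\]
These increments are bounded and $\E[\sigma]<\infty$, so we may sum over $n<\sigma$. With $Z_0=d$ and \Cref{lem:stop},
\[
\E[\log Z_\sigma]\ge\log d-\frac{\E[\sigma]}{2d}-\frac{qd}2-\frac12.
\]
By the definition of $\sigma$, we have $\min_iX_{\sigma,i}\le\log5-\log Z_\sigma$. The claim follows from $L_\tau=4X_\sigma$ and $4\log5+2qd+2<8.7$.
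\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
It remains to handle the event $\tau>T$, whose probability we call $\varepsilon$. Wald's identity gives $\E[\tau]=(2+2/q)\E[\sigma]\le42d^3$. By Markov's inequality, $\varepsilon\le0.042/d$.

Let $\nu$ be the least $n$ with $\sum_{k\le n}(2+2K_k)>T$. It is a stopping time, and $\{\tau>T\}=\{\sigma\ge\nu\}$. On this event $\sigma-\sigma_T\le1+(\sigma-\nu)$, and off it $\sigma_T=\sigma$. The strong Markov property at $\nu$ and \Cref{lem:stop} give
\[
\E[\sigma-\sigma_T]\le(1+2d^2)\,\varepsilon.
\]
Within a block, every partial sum of the effective losses exceeds the block total by at most $2$ in each coordinate. Block totals are nonnegative. Hence $L_{T,i}\le L_{\tau,i}+2$ for all $i$ if $\tau>T$, while $L_T=L_\tau$ otherwise. By \Cref{lem:learner,lem:best},
\begin{align*}
\E[\AltReg^T]
&\ge\frac2d\,\E[\sigma]-\E\bigl[\min_iL_{\tau,i}\bigr]-\Bigl(\frac2d+4d+2\Bigr)\varepsilon\\
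&\ge4\log d-8.7-5d\varepsilon\ \ge\ 4\log d-9.
\end{align*}
This expectation is over both the losses and the learner's randomness, which are independent. So the bound holds for at least one fixed loss sequence.
\end{proof}

\section{Constant alternating regret for OLO over every compact convex set}\label{sec:general}
The $\log T$ term in continuous exponential weights arises because one competes with a neighborhood of the comparator that shrinks with $T$. We avoid this by smoothing the support function of $\X$ directly. Define
\[
h(z):=\max_{x\in\X}\ip zx,\qquad\|z\|:=\max_{x\in\X}|\ip zx|.
\]
After restricting to the linear span of $\X$, which can only lower $d$, we may assume that $\|\cdot\|$ is a norm. The admissible losses are the vectors with $\|c\|\le1$. We will use that $x\in\X$ if and only if $\ip vx\le h(v)$ for all $v$.

\subsection{The extrapolated smoothed leader algorithm}
\begin{definition}[Stable smoothing]
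A convex $C^2$ function $\Psi:\R^d\to\R$ is a \emph{stable smoothing of $h$ with error $B$} if $h\le\Psi\le h+B$ and
\begin{equation}\label{eq:stable}
\nabla^2\Psi(z+c)\preceq\sqrt2\,\nabla^2\Psi(z)\qquad\text{for all $z$ and all $\|c\|\le1$.}
\end{equation}
\end{definition}
Set $\kappa:=1+\sqrt2$, so that $1+\kappa=\sqrt2\,\kappa$.

\begin{algorithm}[H]
\caption{Extrapolated smoothed leader}\label{alg:leader}
\begin{algorithmic}[1]
\State Given a stable smoothing $\Psi$ of $h$, set $c_0=L_0=0$.
\For{$t=1,2,\dots$}
\State Play $x_t=(1+\kappa)\nabla\Psi(-L_{t-1})-\kappa\nabla\Psi(-L_{t-1}+c_{t-1})$.
\State Receive $c_t$ and set $L_t=L_{t-1}+c_{t-1}+c_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

One coefficient in the update is negative, but no projection is needed. The reason is that \eqref{eq:stable} also controls the distance from $\nabla\Psi$ to every supporting hyperplane of $\X$.

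\begin{lemma}\label{lem:general-feasible}
We have $\nabla\Psi(z)\in\X$ for every $z$, and $x_t\in\X$ for every $t$.
\end{lemma}
\begin{proof}
Fix $z$ and $v$. The function $s\mapsto\Psi(z+sv)$ is convex. Since $\Psi-h$ is bounded, $\Psi(z+sv)/s\to h(v)$ as $s\to\infty$. So its derivative increases to $h(v)$, and
\[
D_v(z):=h(v)-\ip v{\nabla\Psi(z)}=\int_0^\infty v^\top\nabla^2\Psi(z+sv)\,v\dd s\ge0.
\]
As $v$ is arbitrary, $\nabla\Psi(z)\in\X$. Applying \eqref{eq:stable} inside the integral gives $D_v(z+c)\le\sqrt2\,D_v(z)$ for $\|c\|\le1$. With $z=-L_{t-1}$ and $c=c_{t-1}$, we get for every $v$
\[
h(v)-\ip v{x_t}=(1+\kappa)D_v(z)-\kappa D_v(z+c)\ge(1+\kappa-\sqrt2\,\kappa)D_v(z)=0.\qedhere
\]
\end{proof}

\subsection{A potential proof of constant alternating regret}
\paragraph{Potential function.}
We subtract a second difference from $\Psi$:
\[
W(z,c):=\Psi(z)-\frac\kappa2\bigl(\Psi(z+c)-2\Psi(z)+\Psi(z-c)\bigr).
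\]
Note that $W(z,c)=W(z,-c)$ and $W(0,0)=\Psi(0)\le B$.

\begin{lemma}[One-step inequality]\label{lem:general-step}
For every $t\ge1$, we have $\ip{g_t}{x_t}\le W(-L_{t-1},c_{t-1})-W(-L_t,c_t)$.
\end{lemma}
\begin{proof}
Write $z=-L_{t-1}$, $c=c_{t-1}$ and $g=g_t$. For $s\in[0,1]$, let
\[
\omega(s):=W(z-sg,\,c-sg)=(1+\kappa)\Psi(z-sg)-\frac\kappa2\Psi(z+c-2sg)-\frac\kappa2\Psi(z-c).
\]
Then $\omega(0)=W(-L_{t-1},c_{t-1})$, $\omega(1)=W(-L_t,-c_t)=W(-L_t,c_t)$, and $\omega'(0)=-\ip g{x_t}$. Moreover,
\[
\omega''(s)=g^\top\bigl[(1+\kappa)\nabla^2\Psi(z-sg)-2\kappa\nabla^2\Psi(z+c-2sg)\bigr]g.
\]
The two arguments differ by $c-sg=(1-s)c_{t-1}-sc_t$, which has norm at most $1$. By \eqref{eq:stable} and $\sqrt2(1+\kappa)=2\kappa$, we get $\omega''\le0$. Hence $\omega(1)\le\omega(0)+\omega'(0)$.
\end{proof}

\begin{lemma}[The correction is small]\label{lem:terminal}
For all $z$ and all $\|c\|\le1$, we have $W(z,c)\ge h(z)-1/2$.
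\end{lemma}
\begin{proof}
Let $\psi(s):=\Psi(z+sc)$. It is $1$-Lipschitz because $\nabla\Psi$ takes values in $\X$. For $k\in\mathbb Z$, put
\[
\delta_k:=\psi(k+1)-2\psi(k)+\psi(k-1)=\int_{-1}^1(1-|s|)\,\psi''(k+s)\dd s\ge0.
\]
Telescoping gives $\sum_k\delta_k\le2$, and iterating \eqref{eq:stable} gives $\delta_k\ge2^{-|k|/2}\delta_0$. Since $\sum_k2^{-|k|/2}=\frac{\sqrt2+1}{\sqrt2-1}=\kappa^2$, we have $\delta_0\le2/\kappa^2$. Thus $W(z,c)=\Psi(z)-\kappa\delta_0/2\ge h(z)-1/\kappa$, and $1/\kappa<1/2$.
\end{proof}

\begin{theorem}[From smoothing to regret]\label{thm:smoothing}
If $\Psi$ is a stable smoothing of $h$ with error $B$, then \Cref{alg:leader} satisfies $\AltReg^T\le B+1/2$ for every $T\ge1$.
\end{theorem}
\begin{proof}
Sum \Cref{lem:general-step} over $t$ and apply \Cref{lem:terminal}:
\[
\AltReg^T=\sum_{t=1}^T\ip{g_t}{x_t}+h(-L_T)\le W(0,0)-W(-L_T,c_T)+h(-L_T)\le B+\frac12.\qedhere
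\]
\end{proof}

\subsection{Constructing stable smoothings}\label{sec:instances}
\begin{lemma}[Arbitrary sets]\label{lem:noise}
The support function of every compact convex $\X\subseteq\R^d$ has a stable smoothing with error $3d$.
\end{lemma}
\begin{proof}
Let $Y$ have density $\rho(y)\propto2^{-\|y\|/2}$ on $\R^d$. Define the convex function $\Psi(z):=\E[h(z+Y)]$.

\emph{Error.} Since $Y$ is symmetric, Jensen's inequality gives $\Psi\ge h$. Since $h(z+Y)\le h(z)+\|Y\|$, we have $\Psi\le h+\E\|Y\|$. The volume of $\{\|y\|\le r\}$ is proportional to $r^d$, so $\|Y\|$ has density proportional to $r^{d-1}2^{-r/2}$. Hence $\E\|Y\|=2d/\log2\le3d$.

\emph{Smoothness.} By symmetry, $\Psi=h*\rho$. The function $h$ is Lipschitz, so its weak gradient is bounded. The density $\rho$ is Lipschitz, and its weak gradient decays exponentially. Thus the weak derivatives $\partial_i\Psi=(\partial_ih)*\rho$ and $\partial_i\partial_j\Psi=(\partial_ih)*(\partial_j\rho)$ are convolutions of a bounded function with an integrable one. They are therefore continuous, and $\Psi$ is $C^2$.

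\emph{Stability.} If $\|c\|\le1$, the triangle inequality gives $\rho(y-c)\le\sqrt2\,\rho(y)$. So
\[
\sqrt2\,\Psi(z)-\Psi(z+c)=\int h(z+y)\bigl(\sqrt2\,\rho(y)-\rho(y-c)\bigr)\dd y
\]
is a nonnegative mixture of convex functions of $z$. Its Hessian is positive semidefinite, which is \eqref{eq:stable}.
\end{proof}

\begin{lemma}[Euclidean ball]\label{lem:ball}
If $\X$ is the Euclidean unit ball and $B=15/2$, then $\Psi(z):=\sqrt{B^2+\|z\|_2^2}$ is a stable smoothing of $h$ with error $B$.
\end{lemma}
\begin{proof}
Here $h(z)=\|z\|=\|z\|_2$, so $h\le\Psi\le h+B$. Fix a unit vector $v$, and let $P$ be the orthogonal projection onto $v^\perp$. Then
\[
v^\top\nabla^2\Psi(z)\,v=\frac{B^2+\|z\|_2^2-\ip zv^2}{\Psi(z)^3}=\frac{\Psi(Pz)^2}{\Psi(z)^3}>0.
\]
We have $\|\nabla\log\Psi(z)\|_2=\|z\|_2/(B^2+\|z\|_2^2)\le1/(2B)$, and $P$ is a contraction. So the logarithm of the displayed quantity is Lipschitz in $z$ with constant $(2+3)/(2B)=1/3$. Since $e^{1/3}<\sqrt2$, \eqref{eq:stable} holds.
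\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
Apply \Cref{thm:smoothing} to the smoothings in \Cref{lem:noise,lem:ball}.
\end{proof}

\section{A matching lower bound for general OLO}
The dimension-free bound for the ball cannot hold for all sets. As in the product constructions of \citet{tao} and \citet{zhang}, the adversary can use one coordinate after another.

\begin{theorem}[Lower bound on the cube]\label{thm:cube}
For every possibly randomized algorithm for OLO over $[-1,1]^d$, some fixed loss sequence gives $\E[\AltReg^T]\ge\min\{d,T\}$.
\end{theorem}
\begin{proof}
Let $n=\min\{d,T\}$, and let $s_1,\dots,s_n$ be independent uniform signs. Set $c_t=s_te_t$ for $t\le n$ and $c_t=0$ afterwards. Compare with $u=-\sum_{t\le n}s_te_t$. This point minimizes every loss over the cube, so $\ip{c_{t-1}}{x_t-u}\ge0$ for all $t$. For $t\le n$, the action $x_t$ is independent of $s_t$, so $\E\ip{c_t}{x_t-u}=1$. The expected alternating regret is thus at least $n$, and some choice of signs attains this bound.
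\end{proof}

Together with \Cref{thm:general} and the trivial bound $\AltReg^T\le4T$, this gives the rate for all $d$ and $T$.

\begin{corollary}[Minimax alternating regret for OLO]\label{cor:tight}
For all $d,T\ge1$, the supremum over compact convex $\X\subseteq\R^d$ of the minimax alternating regret for OLO lies between $\min\{d,T\}$ and $4\min\{d,T\}$.
\end{corollary}

\section{Conclusion}
Over long horizons, the minimax alternating regret for $d$ experts is $4\log d$ up to an additive constant. Bounded alternating regret extends to linear losses over every compact convex set. Its worst-case value is $\Theta(d)$, and it is an absolute constant on Euclidean balls. We leave open the sharp constant for experts at short horizons such as $T=\Theta(\log d)$, and the sharp constant in front of $d$ for general sets, which lies between $1$ and $3$.

\appendix
\section{Proofs for polytopes and convex losses}\label{app:oco}
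\begin{proof}[Proof of \Cref{cor:oco}]
For a polytope, run \Cref{alg:hedge} with the vertices as experts and play the corresponding convex combination. Some vertex is an optimal comparator, so \Cref{thm:main} gives $4\log N$.

For OCO, we pass from sums to integrals, following \citet{tao} and \citet{zhang}. Let $\mu$ be the uniform probability measure on $\X$, relative to its affine hull. Starting from $R_0=f_0=0$, define
\[
\Phi_t:=\max_{\theta\in\R}\int e^{R_{t-1}/4}\,w(f_{t-1}-\theta)\dd\mu,\qquad
\dd Q_t:=\frac{e^{R_{t-1}/4}\,\varphi(f_{t-1}-\theta_t)}{\Phi_t}\dd\mu,
\]
where $\theta_t$ is the maximizer, and set $R_t(u):=R_{t-1}(u)+\E_{Q_t}[g_t]-g_t(u)$. The integrand and its $\theta$-derivative are bounded for bounded $\theta$, so we may differentiate under the integral. The proof of \Cref{lem:feasible} then shows that $Q_t$ is a probability measure. The learner plays its mean $x_t\in\X$. By convexity $g_t(x_t)\le\E_{Q_t}[g_t]$, so $\AltReg^T\le\max_uR_T(u)$.

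Apply \Cref{lem:step} pointwise with $a=f_{t-1}-\theta_t$ and $b=f_t-\theta_{t+1}$, and put $v=\E_{Q_t}[a+b]$. Integrating as in \Cref{thm:potential} gives $\Phi_{t+1}\le e^{v/4}(1-v/4)\Phi_t\le\Phi_t$. Hence $\Phi_{T+1}\le\Phi_1=1$. Taking $\theta=0$ and using $w(f_T)\ge w(1)\ge e^{-1/20}$, we obtain
\[
\int e^{R_T/4}\dd\mu\le e^{1/20}.
\]
Fix $u\in\X$ and $\delta\in(0,1]$. The set $(1-\delta)u+\delta\X$ has $\mu$-measure at least $\delta^d$. On this set, convexity and $|g_t|\le2$ give $g_t\le g_t(u)+4\delta$, so $R_T\ge R_T(u)-4T\delta$. Therefore
\[
R_T(u)\le4d\log(1/\delta)+4T\delta+\frac15.
\]
The choice $\delta=\min\{1,d/T\}$ gives the stated bound.
\end{proof}

\end{document}
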